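# Sums versus Products of Observations in Stochastic Branch and Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two upper bounds on the maximum of an expected nonnegative reward can be built from $M$ observations: one maximizes the average of the observed rewards, the other their product. We prove that the product bound never exceeds $e^{1/e}$ times the sum bound, and that no smaller constant works for all $M$. If the sum bound keeps each observation only with probability $\lambda$, and all rewards are at least $\lambda$ times the resulting bound, the constant drops to 1. This threshold is sharp. When the ratio of the reward to its mean is bounded away from zero and infinity, the gap of the product bound is governed by the sum bounds on optimally chosen partitions. In particular, we determine the minimax regret of every countable i.i.d. model with uniformly bounded log-densities, up to factors depending only on that bound. The extremal examples are facility location problems.

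**Key words.** Stochastic Programming, Branch and Bound Method, Sample Average Approximation, Minimax Regret, Facility Location.

## 1 Introduction

Branch and bound methods for stochastic problems need bounds that can be simulated. Norkin, Pflug and Ruszczyński [15] obtained such bounds by moving the optimization inside the expectation, and described two ways of sharpening them with several observations. The first, which adds the observations, has become a standard tool [5, 6, 9, 11]. The second multiplies them. As far as we know, the two have not been compared, and this is our objective.

We consider the problem

$$F^*=\sup_{x\in Z}\,[F(x)=\mathbb E f(x,\theta)], \tag{1.1}$$

where $f\ge0$ is a reward and $\theta$ is random. Let $\theta^1,\theta^2,\dots$ be independent copies of $\theta$, and write $f_l(x)=f(x,\theta^l)$. The *sum bound* and the *product bound* of [15, §4.2] are

$$A_M=\mathbb E\sup_{x\in Z}\frac1M\sum_{l=1}^M f_l(x),\qquad G_M=\Big(\mathbb E\sup_{x\in Z}\prod_{l=1}^M f_l(x)\Big)^{1/M}. \tag{1.2}$$

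Both are at least $F^*$, and both equal $F^*$ if $Z$ is a single point.

**Example 1.1.** A facility at $x\in\mathbb R^n$ earns $\exp(-\|x-\theta\|^2)$ from a customer at $\theta$. The inner problem in $A_M$ asks for the highest mode of a Gaussian mixture, while the inner problem in $G_M$ is least squares. For log-concave rewards in general, the product leads to a convex problem, which is why it was proposed in [15]. One would like to know how much accuracy is lost.

**Example 1.2.** Let the functions $f(x,\cdot)$ be probability densities with respect to the law of $\theta$. Then $F\equiv1$, and $M\ln G_M$ is the minimax regret of predicting $M$ observations under logarithmic loss, relative to this model [18].

The inequality of the arithmetic and geometric means does not settle the comparison. It bounds $G_M$ by the $L^M$ norm of the sample maximum, which can be far larger than the mean $A_M$ even when $Z$ is a single point. In fact $G_M\le A_M$ is false. We prove instead that

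$$G_M\le e^{1/e}A_M \tag{1.3}$$

for all nonnegative rewards, and that $e^{1/e}=1.444\ldots$ is the best constant independent of $M$. The loss disappears if the rewards have a sufficient floor and the sum bound uses correspondingly fewer observations.

The product bound can also be much the tighter one, because it behaves as if the feasible set had already been partitioned. Suppose that $F\equiv1$ and $0<a\le f\le b$. We prove that, up to factors depending only on $a$ and $b$,

$$M\ln G_M\ \asymp\ \inf_{Z=Z_1\cup\dots\cup Z_N}\Big\{\ln N+M\max_j\big(A_M(Z_j)-1\big)\Big\}, \tag{1.4}$$

where $A_M(Z_j)$ is the sum bound on $Z_j$. For nonconstant $F$ we obtain a corresponding criterion in terms of the level sets of $F$.

The closest earlier results come from outside optimization. The inequality

$$\mathbb E\sup\prod_l(1+g_l)\le\exp\mathbb E\sup\sum_l g_l\qquad(g\ge0)$$

is of the Poisson type familiar from [3, 17], and we do not claim it as new. With $g=f/A_M$ it gives (1.3) with the constant $e$. Tsirelson [19] and Vitale [20] compared exponential and linear suprema of Gaussian processes, and Augeri [1] obtained analogues for Bernoulli and exponential processes. Our main inequality holds for arbitrary distributions, and contains the Poisson and Gaussian inequalities as a special and a limiting case. Its proof uses induction on the number of coordinates in the manner of Maurey [13], which is dual to the coupling method of Marton [12]. The new ingredient is a one-observation inequality with random thinning.

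For the minimax regret, upper bounds in terms of metric entropy were developed in [16, 4, 2, 8], with matching lower bounds for particular classes. Mourtada [14] characterized the regret up to constants in the Gaussian location model, by covering numbers and local Gaussian widths. Formula (1.4) is the counterpart of his theorem for i.i.d. models with bounded log-densities, and we follow his division into a global and a local term. We know of no earlier two-sided estimate valid for all such models.

Section 2 fixes the assumptions and introduces the thinned sum bound. The comparison is proved in section 3, and the connection with branching in section 4. In section 5 a facility location problem shows that the constants of the comparison are optimal. Throughout we study the values (1.2), and not the variance of their Monte Carlo estimates.

## 2 The bounds

The following assumption is in force everywhere.

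**A1.** *The set $Z$ is nonempty and countable, the functions $f(x,\cdot)$ are measurable and nonnegative, and $\mathbb E\sup_x f(x,\theta)<\infty$.*

Countability only serves to make the suprema measurable. If $Z\subseteq\mathbb R^n$ and $f$ is continuous in $x$, one may pass to a countable dense subset. For nonempty $Y\subseteq Z$ we write $A_M(Y)$ and $G_M(Y)$ for the bounds on $Y$. Recall that $A_M$ is nonincreasing in $M$ ([15, Lemma 4.1], [11]).

Let $0<\lambda\le1$, and let $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ be independent Bernoulli variables with mean $\lambda$, independent of the observations. The *thinned sum bound* is

$$A_{M,\lambda}=\frac1{\lambda M}\,\mathbb E\sup_{x\in Z}\sum_{l=1}^M\varepsilon_l f_l(x).$$

Thus $A_{M,1}=A_M$. Conditioning on the number of retained observations gives

$$A_{M,\lambda}=\sum_{k=1}^M\binom{M-1}{k-1}\lambda^{k-1}(1-\lambda)^{M-k}A_k=\mathbb E A_{1+K}, \tag{2.1}$$

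where $K$ is binomial with parameters $M-1$ and $\lambda$. So $A_{M,\lambda}$ is an ordinary sum bound with a random sample size close to $\lambda M$.

## 3 Comparison

### 3.1 The main inequality

Put $\Delta(u)=e^{u-1}-u$ for $0\le u\le1$. Then $\Delta(0)=1/e$ and $\Delta(1)=0$. We begin with one observation. The arbitrary function $c$ below will later carry the contribution of the other observations.

**Lemma 3.1.** *Let $Z$ be finite, and let $g(x,\theta)$ be positive and integrable, with $g\ge\lambda u$. Then for every $c:Z\to\mathbb R$,*

$$\ln\mathbb E\max_x e^{c(x)}g(x,\theta)\le\mathbb E\max_x\Big[c(x)+\frac\varepsilon\lambda\big(g(x,\theta)-1\big)\Big]+\lambda\Delta(u).$$

**Proof.** Adding a constant to $c$ changes both sides equally, so let $\max c=0$. Define

$$v(\theta)=\max_x\,[g(x,\theta)+\lambda c(x)].$$

Taking $x$ with $c(x)=0$ shows that $v\ge\lambda u$. Averaging over $\varepsilon$ shows that the expectation on the right side equals $\mathbb Ev-1$.

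Fix $x$ and put $s=-c(x)\ge0$. Since $g(x,\theta)\le v+\lambda s$,

$$e^{-s}g(x,\theta)-v\le\lambda se^{-s}-v(1-e^{-s})\le\lambda\big[(s+u)e^{-s}-u\big]\le\lambda\Delta(u),$$

where the last step uses $ye^{-y}\le1/e$. Hence $\mathbb E\max_x e^{c}g\le\mathbb Ev+\lambda\Delta(u)$. It remains to apply $\ln y\le y-1$. □

**Theorem 3.1.** *Let $0<\lambda\le1$, $0\le u\le1$ and $t>0$. If $f\ge\lambda ut$, then for every $M\ge1$,*

$$G_M\le t\exp\Big\{\frac{A_{M,\lambda}}t-1+\lambda\Delta(u)\Big\}. \tag{3.1}$$

*In particular:*

(i) *for every nonnegative reward, $G_M\le e^{\lambda/e}A_{M,\lambda}$, and so $G_M\le e^{1/e}A_M$;*

(ii) *if $f\ge\lambda t$ and $A_{M,\lambda}\le t$, then $G_M\le t$. Thus $G_M\le A_{M,\lambda}$ whenever $f\ge\lambda A_{M,\lambda}$.*

**Proof.** By monotone convergence we may assume that $Z$ is finite. Replacing $f$ by $f+\eta$ and letting $\eta\downarrow0$, we may also assume that $f>0$. Put $g=f/t$ and $g_l=f_l/t$. We show by induction on $M$ that, for every $c:Z\to\mathbb R$,

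$$\ln\mathbb E\max_x e^{c(x)}\prod_{l=1}^Mg_l(x)\le\mathbb E\max_x\Big[c(x)+\sum_{l=1}^M\frac{\varepsilon_l}\lambda\big(g_l(x)-1\big)\Big]+M\lambda\Delta(u). \tag{3.2}$$

The case $M=1$ is Lemma 3.1. For $M>1$ define

$$W(x)=c(x)+\sum_{l<M}\frac{\varepsilon_l}\lambda\big(g_l(x)-1\big),$$

$$H(W,\theta)=\max_x\,[W(x)+\ln g(x,\theta)],\qquad k(W)=\ln\mathbb E_\theta e^{H(W,\theta)}.$$

The variable $k(W)$ is integrable, because it differs from $\ln\mathbb E\max_xg$ by at most $\max_x|W(x)|$.

Condition on $\theta^M$ and apply the induction hypothesis to the function $c+\ln g(\cdot,\theta^M)$. The left side of (3.2) is then at most

$$\ln\mathbb E_\theta\exp\big(\mathbb E_WH(W,\theta)\big)+(M-1)\lambda\Delta(u).$$

By Jensen's inequality and Fubini's theorem,

$$\mathbb E_\theta\exp\big(\mathbb E_W[H-k]\big)\le\mathbb E_W\mathbb E_\theta e^{H-k}=1.$$

Therefore the left side of (3.2) is at most $\mathbb Ek(W)+(M-1)\lambda\Delta(u)$. Lemma 3.1, applied with $W$ in place of $c$, bounds $k(W)$ and completes the induction.

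For $c=0$, inequality (3.2) reads

$$M\ln(G_M/t)\le MA_{M,\lambda}/t-M+M\lambda\Delta(u),$$

which is (3.1). Assertion (i) follows with $u=0$ and $t=A_{M,\lambda}$; if $A_{M,\lambda}=0$, both bounds vanish. Assertion (ii) follows with $u=1$. □

**Remark 3.1.** For $M\ge2$ no constant works in the opposite direction. Let $\theta$ be uniform on an $n$-point set $Z$, and let $f(x,\theta)=\mathbf 1\{x=\theta\}$. Then $A_M\ge1/M$, whereas $G_M=n^{1/M-1}\to0$ as $n\to\infty$.

### 3.2 Bounded rewards

For bounded positive rewards, the product bound lies, up to explicit errors, between two sum bounds with deterministic sample sizes.

**Corollary 3.1.** *Let $0<\alpha\le f\le\beta$. For positive integers $m,M,N$ with $2m\beta/\alpha\le M\le N$,*

$$A_N-\beta\,\frac{M-1}N\ \le\ G_M\ \le\ A_m+\beta\exp\Big(-\frac{\alpha(M-1)}{8\beta}\Big).$$

**Proof.** Take $\lambda=\alpha/\beta$. Since $A_{M,\lambda}\le\beta$, Theorem 3.1(ii) and (2.1) give

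$$G_M\le\mathbb EA_{1+K}\le A_m+\beta\,\mathbb P\{K<m-1\}.$$

We have $\mathbb EK=\lambda(M-1)\ge2(m-1)$. By Chernoff's bound the probability is at most $e^{-\mathbb EK/8}$, which proves the right inequality.

For the left inequality, put $\Sigma(x)=\sum_{l\le N}f_l(x)$. Summing over one index at a time, we obtain

$$\sum_{l_1,\dots,l_M\le N\text{ distinct}}f_{l_1}(x)\cdots f_{l_M}(x)\ge\big(\Sigma(x)-(M-1)\beta\big)_+^M.$$

There are at most $N^M$ terms, and the supremum of each has expectation $G_M^M$. Jensen's inequality now gives $N^MG_M^M\ge(NA_N-(M-1)\beta)_+^M$. □

**Remark 3.2.** The left inequality shows that the gain from using products is at most quadratic: a gap $G_M-F^*=O(1/M)$ implies $A_N-F^*=O(N^{-1/2})$. This gain does occur. Let $\theta$ be uniform on $Z=\{1,2\}$ and $f=1+2\cdot\mathbf 1\{x=\theta\}$. Then $F^*=2$ and $G_M\le2^{1/M}F^*$, while $A_N-F^*\sim\sqrt{2/(\pi N)}$.

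## 4 Branching

### 4.1 Upper estimates

Let $Z=Z_1\cup\dots\cup Z_N$. A maximum of nonnegative numbers is at most their sum, so

$$G_M(Z)^M\le\sum_{j=1}^NG_M(Z_j)^M. \tag{4.1}$$

Suppose that $f\ge\lambda t$, and that a branch and bound tree with $N$ leaves certifies $F^*\le t$ by means of the bounds $A_{M,\lambda}(Z_j)\le t$. By Theorem 3.1(ii) and (4.1), the product bound at the root already satisfies

$$G_M\le N^{1/M}t.$$

We shall see that, for rewards comparable to their means, this effect accounts for the advantage of the product bound.

**A2.** *We have $F>0$, and the normalized reward $p(x,\theta)=f(x,\theta)/F(x)$ satisfies $a\le p\le b$, where $0<a\le1\le b<\infty$.*

Fix $M$ and write $p_l(x)=p(x,\theta^l)$. For nonempty $Y\subseteq Z$ define

$$R(Y)=\ln\mathbb E\sup_{x\in Y}\prod_{l=1}^Mp_l(x),\qquad D(Y)=\mathbb E\sup_{x\in Y}\sum_{l=1}^M\big(p_l(x)-1\big),$$

$$B(Y)=\inf\Big\{\ln N+\max_{j\le N}D(Y_j)\Big\},$$

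where the infimum is over all finite partitions $Y_1,\dots,Y_N$ of $Y$. All three quantities are nonnegative.

The quantity $R(Y)$ is the minimax regret of Example 1.2 for the densities $p(x,\cdot)$. If $F$ is constant, then $R(Z)=M\ln(G_M/F^*)$ and $D(Z)=M(A_M/F^*-1)$ measure the gaps of the two bounds. The quantity $B(Y)$ measures the gap of the sum bound after optimal branching, with a charge of $\ln N$ for $N$ leaves.

**Lemma 4.1.** *Under* **A2**, *$R(Y)\le D(Y)/a$.*

**Proof.** Apply (3.1) to the reward $p$ on $Y$, with $t=u=1$ and $\lambda=a$. This gives

$$R(Y)\le\frac1a\,\mathbb E\sup_{x\in Y}\sum_l\varepsilon_l\big(p_l(x)-1\big).$$

Given the $\varepsilon_l$ and the retained observations, the omitted terms have mean zero for each $x$. By Jensen's inequality, restoring them does not decrease the expected supremum. □

**Remark 4.1.** Let $(X_x)$ be a finite centered Gaussian vector, and let $\theta=(\theta_x)$ be a bounded centered vector with the same covariance. Apply Lemma 4.1 to $p=1+\theta_x/\sqrt M$, for which $a\to1$ as $M\to\infty$. The central limit theorem and Fatou's lemma give the inequality of Tsirelson and Vitale:

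$$\mathbb E\exp\max_x\big(X_x-\tfrac12\mathbb EX_x^2\big)\le\exp\mathbb E\max_xX_x.$$

### 4.2 Lower estimates

On small sets Lemma 4.1 can be reversed. For $x,y\in Z$ let

$$I(y,x)=\mathbb E\,p(y,\theta)\ln\frac{p(y,\theta)}{p(x,\theta)},\qquad\rho(x,y)=\mathbb E\sqrt{p(x,\theta)p(y,\theta)}$$

be the relative entropy and the Hellinger affinity.

**Lemma 4.2.** *Assume* **A2**. *If $y\in Z$ and $I(y,x)\le\kappa$ for all $x\in Y$, then*

$$\frac abD(Y)\le R(Y)+M\kappa.$$

**Proof.** We may assume that $Y$ is finite. Put $\gamma=a/b$, and let $\vartheta$ have density $p(y,\cdot)$ with respect to the law of $\theta$. We claim that for every $c:Y\to\mathbb R$,

$$\mathbb E\max_x\big[c(x)+\gamma(p(x,\theta)-1)\big]\le\mathbb E\max_x\Big[c(x)+\ln\frac{p(x,\vartheta)}{p(y,\vartheta)}\Big]+\kappa. \tag{4.2}$$

Normalize $c$ so that $\max c=c(z)=0$, and put $H(\theta)=\max_xe^{c(x)}p(x,\theta)$. Then $p(z,\theta)\le H(\theta)\le b$.

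For each $x$ we have $p-e^cp\le-bc$, and therefore

$$c+\gamma(p-1)\le(1-a)c+\gamma(e^cp-1)\le\gamma(H-1).$$

So the left side of (4.2) is at most $\gamma(\mathbb EH-1)$.

The expectation on the right side of (4.2) equals

$$\mathbb E\Big[p(y,\theta)\ln\frac{H(\theta)}{p(z,\theta)}\Big]-I(y,z).$$

Here $p(y,\theta)\ge a$ and $\ln(H/p(z,\theta))\ge(H-p(z,\theta))/b\ge0$. Hence this expression is at least $\gamma(\mathbb EH-1)-\kappa$, which proves (4.2).

Let $\vartheta^1,\dots,\vartheta^M$ be independent copies of $\vartheta$, independent of the $\theta^l$. Use (4.2) to replace the $M$ terms of $\gamma D(Y)$ one at a time, conditioning on all the others, as in the proof of the contraction principle [10]. We obtain

$$\gamma D(Y)\le\mathbb E\ln\max_x\prod_{l=1}^M\frac{p(x,\vartheta^l)}{p(y,\vartheta^l)}+M\kappa.$$

By Jensen's inequality and a change of measure, the last expectation is at most $R(Y)$. □

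Next we cover $Y$ by few small sets. The argument is a variant of the usual testing bound for Hellinger packings; compare [7].

**Lemma 4.3.** *Assume* **A2**, *and put $S=e^{R(Y)}$. There are at most $S^2$ points $x_j\in Y$ such that every $x\in Y$ satisfies $\rho(x,x_j)^M\ge S^{-4}$ for some $j$.*

**Proof.** Call a subset of $Y$ separated if $\rho^M<S^{-4}$ for any two of its points. It suffices to show that separated sets have at most $S^2$ points, for then a maximal one has the required property.

Suppose that $x_1,\dots,x_N$ are separated and $N=\lfloor S^2\rfloor+1$. Nonnegative numbers satisfy

$$\max_iw_i\ge\sum_iw_i-\sum_{i<j}\sqrt{w_iw_j}.$$

Taking $w_i=\prod_lp_l(x_i)$ and then expectations, we get

$$S>N-\binom N2S^{-4}.$$

If $S^2<2$, then $N=2$ and this says that $S+S^{-4}>2$. That is impossible on $[1,\sqrt2]$, because the function is convex and is at most 2 at both endpoints.

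If $S^2\ge2$, we use $N-1\le S^2<N$ to obtain

$$S>N\big(1-\tfrac12S^{-2}\big)\ge S^2-\tfrac12,$$

which is false for $S\ge\sqrt2$. □

**Theorem 4.1.** *Assume* **A2**. *For every $M\ge1$ and every nonempty $Y\subseteq Z$,*

$$\frac{a^2}{35\,b^2}\,B(Y)\le R(Y)\le\frac1a\,B(Y).$$

**Proof.** For any partition of $Y$, inequality (4.1) applied to $p$ and Lemma 4.1 give

$$R(Y)\le\ln N+\max_jD(Y_j)/a.$$

Since $a\le1$, the upper bound follows.

For the lower bound write $R=R(Y)$. Use Lemma 4.3 to partition $Y$ into $N\le e^{2R}$ sets $Y_j$, such that every $x\in Y_j$ satisfies

$$1-\rho(x,x_j)\le-\ln\rho(x,x_j)\le4R/M.$$

For such $x$,

$$I(x_j,x)\le\mathbb E\frac{(p(x_j,\theta)-p(x,\theta))^2}{p(x,\theta)}\le\frac{4b}a\,\mathbb E\Big(\sqrt{p(x_j,\theta)}-\sqrt{p(x,\theta)}\Big)^2=\frac{8b}a\big(1-\rho(x,x_j)\big)\le\frac{32\,bR}{aM}.$$

By Lemma 4.2 and $R(Y_j)\le R$, we have $D(Y_j)\le(b/a)(1+32b/a)R$. Consequently

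$$B(Y)\le2R+\frac ba\Big(1+\frac{32b}a\Big)R\le35\,\frac{b^2}{a^2}\,R.\qquad\square$$

This proves (1.4). The proof also shows that it is enough to use cells contained in Hellinger balls of a common radius. The constant in the lower bound has not been optimized.

### 4.3 Nonconstant objectives

For $\delta>0$ let $Z^\delta=\{x\in Z:F(x)\ge e^{-\delta}F^*\}$. The following condition on these sets is sufficient for a given accuracy with one constant, and necessary with another.

**Corollary 4.1.** *Assume* **A2**, *and let $\epsilon\ge1/M$.*

(i) *If $B(Z^\delta)\le\frac a4M\delta$ for all $\delta\ge\epsilon$, then $G_M\le e^\epsilon F^*$.*

(ii) *If $G_M\le e^\epsilon F^*$, then $B(Z^\delta)\le70(b/a)^2M\delta$ for all $\delta\ge\epsilon$.*

**Proof.** (i) Theorem 4.1 gives $R(Z^\delta)\le M\delta/4$ for $\delta\ge\epsilon$. Split $Z$ into $Z^\epsilon$ and the shells $Z^{2^{k+1}\epsilon}\setminus Z^{2^k\epsilon}$, $k\ge0$. On the $k$th shell $f\le e^{-2^k\epsilon}F^*p$. With $y=M\epsilon\ge1$, the argument of (4.1) yields

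$$(G_M/F^*)^M\le e^{y/4}+\sum_{k\ge0}e^{-2^ky/2}\le e^{y/4}+1.2\le e^y.$$

(ii) On $Z^\delta$ we have $p\le e^\delta f/F^*$. Hence $R(Z^\delta)\le M\delta+M\epsilon\le2M\delta$, and Theorem 4.1 applies. □

## 5 Application to facility location

### 5.1 The problem

Fix $0<\lambda\le1$ and $0\le u<1$. For large $M$ put

$$r=\lambda e^{u-1}<1,\qquad k=\lfloor rM\rfloor,\qquad n=M^3,\qquad q=M^{-1/2}.$$

There are $n$ ordinary sites and a special site $0$. A customer appears at site $0$ with probability $q$, and otherwise at a uniformly chosen ordinary site. A decision $x$ opens facilities at $k$ ordinary sites, and the reward is

$$f(x,\theta)=\begin{cases}(1-r)/q&\text{if }\theta=0,\\ \lambda&\text{if }\theta\in x,\\ \lambda u&\text{otherwise.}\end{cases}$$

For large $M$ we have $f\ge\lambda u$. By symmetry, $F$ does not depend on $x$, and as $M\to\infty$,

$$F\to F_\infty=1-r+\lambda u=1-\lambda\Delta(u)<1.$$

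### 5.2 Estimation of the bounds

**Lemma 5.1.** *For these problems and every $0<\mu\le1$,*

$$\liminf_{M\to\infty}G_M\ge e^{r(1-u)},\qquad\limsup_{M\to\infty}\,(A_{M,\mu}-F)\le\frac{\lambda(1-u)r}\mu.$$

**Proof.** If exactly $k$ of the $M$ customers are ordinary, some decision serves all of them. This event alone gives

$$G_M^M\ge\binom Mk(1-q)^k\lambda^k(1-r)^{M-k}.$$

By Stirling's formula, the $M$th root of the right side tends to $(\lambda/r)^r=e^{r(1-u)}$.

For the second estimate write

$$f(x,\theta)=f^0(\theta)+\lambda(1-u)\mathbf 1\{\theta\in x\},$$

where $f^0$ does not depend on $x$ and $\mathbb Ef^0\le F$. Let $Q$ be the number of pairs of customers at the same ordinary site, so that $\mathbb EQ\le M^2/n\le1$. No decision serves more than $k+Q$ ordinary customers. Therefore

$$A_{M,\mu}\le F+\frac{\lambda(1-u)(k+1)}{\mu M}.\qquad\square$$

### 5.3 Sharpness

**Theorem 5.1.** *Let $0<\lambda\le1$.*

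(i) *For every $0\le u<1$, both sides of (3.1) with $t=1$ tend to $e^{r(1-u)}$ on the problems above.*

(ii) *The constant $e^{\lambda/e}$ in Theorem 3.1(i) cannot be replaced by a smaller one valid for all $M$.*

(iii) *For every $0<\lambda'<\lambda$ there are $M$ and a finite problem with $f\ge\lambda'A_{M,\lambda}$ and $G_M>A_{M,\lambda}$.*

(iv) *For every $0<a<1$, the factor $1/a$ in Lemma 4.1 and in Theorem 4.1 cannot be replaced by a smaller one valid for all $M$ and $b$.*

**Proof.** Lemma 5.1 with $\mu=\lambda$ gives

$$\limsup A_{M,\lambda}\le\bar A:=F_\infty+r(1-u)=1-\lambda\Delta(u)+r(1-u).$$

Hence the upper limit of the right side of (3.1) is at most $e^{r(1-u)}$. The lower limit of the left side is at least this number, and (i) follows.

For $u=0$ we have $\bar A=1$ and $r=\lambda/e$, which gives (ii).

For every $u<1$ we have $\bar A<1+r(1-u)\le e^{r(1-u)}$, so $G_M>A_{M,\lambda}$ for large $M$. Moreover, $f\ge\lambda u$, and $\lambda u/\bar A\to\lambda$ as $u\uparrow1$. This proves (iii).

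For (iv), take $u\in(a,1)$ and use the problems with parameter $\lambda=a/u$. For large $M$ we have $F<1$, so $p\ge a$. Lemma 5.1 with $\mu=1$ gives

$$\liminf\frac{R(Z)}M\ge r(1-u),\qquad\limsup\frac{D(Z)}M\le\frac{\lambda r(1-u)}{F_\infty}.$$

As $u\uparrow1$, we have $F_\infty/\lambda\to1/a$. Thus for any $0<C<1/a$, suitable $u$ and $M$ give $R(Z)>C\,D(Z)\ge C\,B(Z)$. □

**Remark 5.1.** The full factor $e^{1/e}$ can be lost even when the sum bound is asymptotically exact. Take $\lambda=1$ and $u=0$, and add one decision with constant reward 1, so that $F^*=1$ for large $M$. The average contribution $J$ of site $0$ has mean $1-r$ and variance at most $M^{-1/2}$. Hence

$$1\le A_M\le\mathbb E\max\{1,\ J+(k+Q)/M\}\to1.$$

By Lemma 5.1 and Theorem 3.1, $G_M\to e^{1/e}$.
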